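# The Exact Delay Limit for Distributed Output Feedback Stabilization of Decomposable Systems under Arbitrary Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a decomposable system with a known constant output delay can be stabilized by distributed feedback, with an energy gain that is uniform in the network size and the topology. The pattern matrix may switch arbitrarily fast among all symmetric matrices with spectrum in a given interval, so signed weights and disconnected graphs are allowed. We give a necessary and sufficient convex condition of the size of one agent. When it holds, a single linear observer-based controller works for every network. When it fails, so do all nonlinear controllers that know the topology in advance and exchange unlimited data instantly over the existing links. The condition reveals a delay limit that is absent under centralized control and under a fixed topology. We also find the dwell time that removes this limit for all controllable agents that measure their own state. For a nonholonomic benchmark, the limit is exactly $2\pi$.

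## 1. Introduction

A decomposable system consists of identical linear agents whose interaction is described by a pattern matrix, such as a graph Laplacian. Its controller can be computed from the data of one agent and then used on networks of any size (Massioni and Verhaegen, 2009; Eichler et al., 2014a). The available design conditions are in general only sufficient. Their conservatism is examined in Eichler et al. (2014b).

In applications, measurements arrive late and links change. Zakwan and Ahmed (2020) treat both effects with Lyapunov–Krasovskii functionals. Zakwan, Ahmed and Bajcinca (2020), the starting point of this paper, assume commuting pattern matrices, pass to an LPV model, and certify a delay bound for a given observer-based controller. Exact results exist for a given consensus protocol with delay (Cepeda-Gomez, 2014) and for a given distributed observer with commutative coupling (Koo et al., 2026). These works leave open how much delay the best distributed controller can tolerate.

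One might expect that any known delay is harmless, as it is for a single plant with a predictor (Artstein, 1982). However, a predictor must propagate a late measurement through the interconnections of the recent past. In a switching network, those links may no longer exist.

We show that this obstruction is fundamental and compute it exactly. We consider a known constant delay and arbitrary switching among symmetric pattern matrices with spectrum in an interval. Stabilization is required with a uniform energy gain. Our results are as follows.

1. Stabilizability by arbitrary local controllers is equivalent to a convex condition of agent size. Whenever it holds, a linear controller with one-hop communication suffices (Theorem 1).
2. The delay limit is finite for every irreducible, state-coupled plant with an exponentially unstable mode. Input and output delays have separate limits, which do not add (Corollaries 1 and 2).
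3. For controllable agents that measure their own state, a dwell time above half the delay removes the obstruction. The factor one half is sharp, even for commuting Laplacians (Theorem 2).

The design uses known ingredients: $(D,G)$-scalings (Fan et al., 1991) and finite-memory $H_\infty$ prediction (Nagpal and Ravi, 1997; Mirkin, 2003). The separation step in the converse follows Megretski and Treil (1993). The closest exactness results are those of Meinsma et al. (2000), for self-adjoint time-varying operators, and Shalit and Shamovich (2025), for noncommuting matrix parameters. Our result differs from these in two ways: (i) they analyze a given linear system, whereas we optimize over all local nonlinear controllers, and (ii) our converse must control who knows what. It does so by constructing a motion that is handed from agent to agent, each agent leaving the network before its measurements reveal the motion.

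Section 2 sets up the problem, Section 3 contains the results, and Section 4 treats the benchmark. Section 5 concludes. Lemmas and the remaining proofs are in the appendices.

The Euclidean and induced norms are $|\cdot|$, the Frobenius norm is $|\cdot|_F$, and $|p|_D^2=p^\top Dp$. The norm of $L^2[0,T]$ is $\|\cdot\|$. A matrix of agent size acts on a network vector agent by agent, so the factor $I_N\otimes$ is omitted. The letter $c$ denotes positive constants that do not depend on the network, the topology or $T$.

## 2. Modeling of Decomposable Systems with Switching Topology

For real matrices $M^a,M^b$ of equal size and $P\in\mathbb R^{N\times N}$, write
$$M(P)=I_N\otimes M^a+P\otimes M^b .$$
In particular, $M(\lambda)=M^a+\lambda M^b$ for scalar $\lambda$. We study $N$ agents of order $n$:
$$
\begin{aligned}
\dot x(t)&=A(P(t))x(t)+B(P(t))u(t)+d(t),\\
y(t)&=C(P(t-\tau))x(t-\tau)+v(t).
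\end{aligned}\tag{1}
$$
The delay $\tau>0$ is known. The disturbance $d$ and the noise $v$ are piecewise continuous, and all signals vanish at negative times.

**Definition 1.** A *topology* is a right-continuous, piecewise constant function $P(\cdot)$ whose values are symmetric matrices with spectrum in $[-1,1]$. It has *dwell time* $\delta$ if its jump instants, together with $t=0$, are at least $\delta$ apart. □

Any other nondegenerate compact interval reduces to $[-1,1]$ by an affine change of $P$. The values of $P$ need not commute.

**Definition 2.** The pair $(j,r)$ *reaches* $(i,t)$ if there are agents $j=j_0,\dots,j_k=i$, with $k\ge0$, and times $r\le r_1\le\dots\le r_k\le t$ such that $P_{j_lj_{l-1}}(r_l)\ne0$ for each $l$. A *local controller* is a map from $y$ to locally square integrable $u$ such that $u_i(t)$ depends only on those $y_j(r)$ for which $(j,r)$ reaches $(i,t)$. □

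A local controller may be nonlinear and time-varying, and it may differ between agents. Since $\tau>0$, the closed loop has a unique solution, obtained in steps of length $\tau$.

**Definition 3.** System (1) is *scalably stabilizable* over a class of topologies if there is $\Gamma$ with the following property. For every $N$ and every topology in the class, some local controller achieves
$$\|x\|+\|u\|\le\Gamma\big(|x(0)|+\|d\|+\|v\|\big)\tag{2}$$
for all $T$, $x(0)$, $d$ and $v$. The controller may depend on $N$ and on the whole function $P(\cdot)$. When no class is named, all topologies are meant. □

**Remark 1.** In (1) the whole output is delayed. Zakwan et al. (2020) use $C(P(t))x(t-\tau)$, which is the same when $C^b=0$. Our model also covers agent-dependent, arbitrarily varying delivery delays bounded by $\tau$, provided that all measurements are delivered with time stamps. Buffering reduces that case to (1). □

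## 3. Output Feedback Controller Design

Given $n\times n$ matrices $D\succ0$ and $G=-G^\top$, set
$$s(x,p)=x^\top Dx+2x^\top Gp-p^\top Dp .$$
If $P$ is a value of a topology and $p=(P\otimes I)x$, then
$$\sum_i s(x_i,p_i)=x^\top\big((I-P^2)\otimes D\big)x\ge0.\tag{3}$$
With $s$ we associate the Riccati equation
$$\dot S=A^{a\top}S+SA^a+D+(SA^b+G)D^{-1}(SA^b+G)^\top,\qquad S(0)=0.\tag{4}$$
Let $F(\theta)=D^{-1}(S(\theta)A^b+G)^\top$. If $S$ exists on $[0,\theta]$ and $\dot x=A^ax+A^bp$, differentiating $x(r)^\top S(\theta-r)x(r)$ gives
$$\int_0^\theta s(x,p)\,dr=x(0)^\top S(\theta)x(0)-\int_0^\theta|p(r)-F(\theta-r)x(r)|_D^2\,dr.\tag{5}$$
Thus $x(0)^\top S(\theta)x(0)$ is the maximum of the left side over $p$. Since $s(x,0)\ge0$, the function $S$ is positive semidefinite and nondecreasing.

**Assumption 1.**

(i) There is $Y\succ0$ such that $\eta^\top A(\lambda)Y\eta<0$ whenever $\lambda\in[-1,1]$, $\eta\neq0$ and $B(\lambda)^\top\eta=0$.

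(ii) There are $D\succ0$, $G=-G^\top$ and $X=X^\top$ such that (4) has a solution on $[0,\tau]$ with $S(\tau)\prec X$, and
$$Q(x,p):=2x^\top X(A^ax+A^bp)+s(x,p)<0\tag{6}$$
for all $(x,p)\ne0$ with $C^ax+C^bp=0$. □

**Remark 2.** The delays for which Assumption 1 holds form an interval $(0,\tau^*)$, where $\tau^*\in[0,\infty]$. We call $\tau^*$ the *delay limit*. Appendix B shows that part (ii) is a convex feasibility problem. □

Our controller is a decomposable observer-based controller in which each agent filters its own innovation:
$$
\begin{aligned}
\dot{\hat x}(t)&=A(P(t))\hat x(t)+B(P(t))u(t)+L\nu(t),\qquad \hat x(0)=0,\\
\nu(t)&=y(t)-C(P(t-\tau))\hat x(t-\tau)-\int_0^\tau R(\theta)\nu(t-\theta)\,d\theta,\\
u(t)&=-\kappa B(P(t))^\top Y^{-1}\hat x(t).
\end{aligned}\tag{7}
$$
Agent $i$ needs only its own stored signals and the current $\hat x_j,u_j$ of its current neighbors.

**Theorem 1.** *The following statements are equivalent.*

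*(a) System (1) is scalably stabilizable over all topologies of Definition 1.*

*(b) Assumption 1 holds.*

*(c) There are $\kappa,Y,L$ and a continuous kernel $R$ such that (7) achieves (2), with one $\Gamma$, for all $N$ and all topologies. When $d=v=0$, the signals $x,\hat x,\nu$ decay exponentially, uniformly in $N$ and $P(\cdot)$.*

**Remark 3.** The limit is caused jointly by switching and locality. Suppose that $\tau^*>0$, and take $H$ from (8) below. An observer with gain $X^{-1}H$ estimates $x(t-\tau)$, and integrating the model over $[t-\tau,t]$ then estimates $x(t)$. This gives a centralized controller satisfying (2), uniformly in the network, for every $\tau$. For a constant topology that controller is also local. □

*Proof.* Clearly (c) implies (a).

**(b) implies (c).**

*Step 1: the gains.* The inequalities in (ii) are strict, so they survive the replacement of $A^a$ by $A_\gamma=A^a+\gamma I$ for some $\gamma>0$. In Steps 1 and 2, $Q,S,F$ refer to $A_\gamma$.

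The elimination lemma (Gahinet and Apkarian, 1994) states that $Q-U^\top HV-V^\top H^\top U\prec0$ is solvable in $H$ exactly when $Q$ is negative definite on $\ker U$ and on $\ker V$. Since $Q(0,p)=-|p|_D^2$, it yields $H$ and $\varepsilon>0$ with
$$Q(x,p)-2x^\top H(C^ax+C^bp)\le-\varepsilon(|x|^2+|p|^2).\tag{8}$$
On $[0,\tau]$ define
$$\dot\Phi=A_\gamma\Phi+A^b\Psi,\qquad\Psi(\theta)=F(\tau-\theta)\Phi(\theta),\qquad\Phi(0)=(X-S(\tau))^{-1}H,$$
and set
$$L=e^{-\gamma\tau}\Phi(\tau),\qquad R(\theta)=e^{-\gamma\theta}\big(C^a\Phi(\theta)+C^b\Psi(\theta)\big).$$

On solutions of $\dot\xi=A_\gamma\xi+A^b\zeta$ over $[0,\tau]$, consider the quadratic form
$$\mathcal V(\xi,\zeta)=|\xi(0)|_X^2-\int_0^\tau s(\xi,\zeta)\,d\theta .$$
By (5),
$$\mathcal V(\xi,\zeta)=|\xi(0)|^2_{X-S(\tau)}+\int_0^\tau|\zeta-F(\tau-\theta)\xi|_D^2\,d\theta\ \ge\ c|\xi(\tau)|^2 .\tag{9}$$
The associated bilinear form therefore satisfies, for each constant vector $\mu$,
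$$\mathcal V\big[(\xi,\zeta),(\Phi\mu,\Psi\mu)\big]=\xi(0)^\top H\mu.\tag{10}$$

*Step 2: decay of the estimation error.* Suppose that $d=v=0$ from some instant on, with an arbitrary past, and shift that instant to $0$. Put
$$z=e^{\gamma t}(x-\hat x),\qquad w=(P\otimes I)z,\qquad\mu=e^{\gamma(t-\tau)}\nu .$$
For each agent, with its index omitted,
$$
\begin{aligned}
\dot z&=A_\gamma z+A^bw-\Phi(\tau)\mu,\\
\mu(t)&=(C^az+C^bw)(t-\tau)-\int_0^\tau(C^a\Phi+C^b\Psi)(\theta)\,\mu(t-\theta)\,d\theta .
\end{aligned}
$$
For $t\ge\tau$ and $r\in[t-\tau,t]$, define
$$
\begin{aligned}
\xi(t,r)&=z(r)-\int_r^t\Phi(r-q+\tau)\mu(q)\,dq,\\
\zeta(t,r)&=w(r)-\int_r^t\Psi(r-q+\tau)\mu(q)\,dq .
\end{aligned}
$$
Let $\xi_0(t),\zeta_0(t)$ be their values at $r=t-\tau$. Direct substitution gives
$$\partial_r\xi=A_\gamma\xi+A^b\zeta,\qquad(\xi,\zeta)(t,t)=(z,w)(t),\qquad C^a\xi_0+C^b\zeta_0=\mu .$$

Let $V(t)$ be the value of $\mathcal V$ on the trajectory $r\mapsto(\xi,\zeta)(t,r)$. Its derivative has two parts. Moving the window $[t-\tau,t]$ contributes $Q(\xi_0,\zeta_0)-s(z,w)$. At fixed $r$ we have $\partial_t(\xi,\zeta)=-(\Phi,\Psi)(r-t+\tau)\mu(t)$, which contributes $-2\xi_0^\top H\mu$ by (10). Hence (8) gives, almost everywhere,
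$$\dot V\le-\varepsilon(|\xi_0|^2+|\zeta_0|^2)-s(z,w)\le-c|\mu|^2-s(z,w).$$
Sum over the agents and use (3) and (9):
$$|z(t)|^2+\int_\tau^t|\mu|^2\le c\sum_iV_i(\tau).$$

Let $\mathcal E(t)=\sup_{[t-\tau,t]}|x-\hat x|+\|\nu\|_{L^2[t-\tau,t]}$. Gronwall's inequality on $[0,\tau]$ gives $\sum_iV_i(\tau)\le c\,\mathcal E(0)^2$. Consequently $\mathcal E(t)\le ce^{-\gamma t}\mathcal E(0)$. The equation for $\nu$ then gives pointwise exponential decay of $\nu$.

*Step 3: the closed loop.* Split $(d,v)$ into pieces supported on consecutive intervals of length $\tau$. By Gronwall's inequality, the error caused by one piece is bounded on its interval by $c$ times its $L^2$ norm. Afterwards it decays by Step 2. Superposition and Young's inequality give
$$\|x-\hat x\|+\|\nu\|\le c\big(|x(0)|+\|d\|+\|v\|\big).\tag{11}$$
By (i) and compactness, for large $\kappa$,
$$A(\lambda)Y+YA(\lambda)^\top-2\kappa B(\lambda)B(\lambda)^\top\prec0\quad\text{on }[-1,1].$$
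Diagonalizing each value of $P$ separately shows that $\sum_i|\hat x_i|^2_{Y^{-1}}$ is a uniform Lyapunov function for the $\hat x$-equation with input $L\nu$. This proves (c).

**(a) implies (b).** Lemmas 3 and 4 provide $D\succ0$, $G=-G^\top$ and $c_0$ such that
$$\int_0^\ell\Big(s(x,p)+\tfrac12|x|^2+\tfrac12|p|^2\Big)\le c_0\int_0^\ell|d|^2+c_0\int_0^{\ell-\tau}|C^ax+C^bp|^2\tag{12}$$
for all $\ell>\tau$ and $p,d\in L^2$, where
$$\dot x=A^ax+A^bp+d,\qquad x(0)=0.\tag{13}$$
Put $\sigma=c_0|d|^2+c_0|C^ax+C^bp|^2-s-\frac12|x|^2-\frac12|p|^2$. Take a solution of (13) on $[0,r]$ and continue it for a time $\tau$ with $d=0$ and any $p$. Then (12) reads
$$\int_0^r\sigma\ \ge\ \int_r^{r+\tau}\Big(s+\tfrac12|x|^2+\tfrac12|p|^2\Big).\tag{14}$$
For the continuation $p=0$, the right side is nonnegative. Lemma 1 thus gives $X\succeq0$ such that $\xi^\top X\xi$ is the infimum of the left side over solutions ending at $\xi$. Its dissipation inequality, with $d=0$, gives (6).

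Suppose that $S$ exists on $[0,\theta]$, with $\theta\le\tau$. In (14), continue from $\xi\neq0$ with the maximizing input of (5) for a time $\theta$, and then with $p=0$. This gives $\xi^\top X\xi>\xi^\top S(\theta)\xi$. Since also $S\succeq0$, the solution cannot escape on $[0,\tau]$, and $S(\tau)\prec X$. This is (ii).

Lemmas 3 and 4 also give (12) for the data $(A^\top,B^\top,0)$ in place of $(A,C,\tau)$. The same argument yields $X'\succeq0$ satisfying (6) for these data. Take $x=\eta$ and $p=\lambda\eta$, so that $s=(1-\lambda^2)|\eta|_D^2\ge0$. Then $\eta^\top A(\lambda)X'\eta<0$ whenever $\eta\ne0$ and $B(\lambda)^\top\eta=0$. By compactness, $Y=X'+\varepsilon I$ satisfies (i) for small $\varepsilon>0$. ∎

### 3.1 Consequences

The proofs for this subsection and the next are in Appendix C. The first corollary shows that a finite limit is the rule for unstable agents with state coupling, whatever sensors and actuators they have.

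**Corollary 1.** *Suppose that $A^b\neq0$, that $A^a$ and $A^b$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^n$, and that $A(\lambda)$ has an eigenvalue with positive real part for some $\lambda\in[-1,1]$. Then $\tau^*<\infty$.*

For example, consider $\dot x=(aI+bP)x+u$, $y=x(t-\tau)$, with $b\ne0$ and $a+|b|>0$. Here $G=0$, we may take $D=1$, and Assumption 1 only requires that (4) have a solution on $[0,\tau]$. Therefore
$$\tau^*=\int_0^\infty\frac{dS}{1+2aS+b^2S^2},$$
which equals $\pi/(2|b|)$ when $a=0$.

In a single time-invariant loop, only the sum of the input and output delays matters. Here they act separately.

**Corollary 2.** *Replace $u(t)$ in (1) by $u(t-\tau_u)$, where $\tau_u>0$ is known. The system is scalably stabilizable if and only if Assumption 1(ii) holds both for $(A,C,\tau)$ and for $(A^\top,B^\top,\tau_u)$.*

### 3.2 The Role of the Dwell Time

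Under a prescribed dwell time, Assumption 1 remains sufficient but need not be necessary.

**Theorem 2.**

*(a) Let $(A(\lambda),B(\lambda),C(\lambda))$ be controllable and observable for every $\lambda\in[-1,1]$. If $\tau<\delta$, then (1) is scalably stabilizable over the topologies with dwell time $\delta$. If $C^a=I$ and $C^b=0$, then $\tau<2\delta$ suffices.*

*(b) Let $\tau\ge2\delta$, and suppose that*
$$\Delta=\tfrac12\big(e^{A(-1)\delta}-e^{A(1)\delta}\big)$$
*has spectral radius at least one. Then (1) is not scalably stabilizable over the topologies with dwell time $\delta$. This holds even if $d=v=0$, the values of $P$ commute, and each $I+P(t)$ is the Laplacian of a perfect matching.*

**Remark 4.** The scalar example with $a=0$ and $\sinh(|b|\delta)\ge1$ shows that the factor 2 in (a) is sharp. Unlike (7), the controllers used for (a) know the switching instants and the current pattern matrix of their connected component. □

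## 4. Application to Multi-agent Nonholonomic Systems

Consider the model used by Zakwan et al. (2020), whose pattern matrix has spectrum in $[0,2]$. Writing that matrix as $I+P$ gives
$$A^a=\tfrac12J,\qquad A^b=-\tfrac12J,\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$
with $B^a=\operatorname{diag}(1,0.6)$, $C^a=I$ and $B^b=C^b=0$.

Assumption 1(i) is vacuous, and (6) holds for every $X$. Choose $D=I$ and $G=gJ$. The solution of (4) is
$$S(\theta)=2\big(g+\tan(\theta/2-\arctan g)\big)I .$$
It exists for $\theta<\pi+2\arctan g$. Letting $g\to\infty$ shows that $\tau^*\ge2\pi$.

Conversely, $A(1)=0$ and $A(-1)=J$, so $\Delta=-I$ for $\delta=\pi$. Theorem 2(b) excludes every $\tau\ge2\pi$. Hence
$$\tau^*=2\pi .$$
For this plant, the limit is unchanged if only commuting graph Laplacians are admitted.

Zakwan et al. (2020) certify the bound $0.3593$. Their bound concerns one particular controller and an unknown time-varying delay, so the two numbers answer different questions. The upper bound $2\pi$ applies to unknown time-varying delays as well, since these include the constant ones.

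### 4.1 Computational Aspects

Condition (6) is a linear matrix inequality (LMI) in $(X,D,G)$, and Assumption 1(i) is an LMI family in one scalar parameter. Lemma 5 replaces the Riccati condition by finitely many LMIs of size at most $2n$. Feasibility on any grid is a rigorous certificate, and every $\tau<\tau^*$ is certified on a fine enough grid. None of these problems depends on $N$.

## 5. Conclusion

For a known output delay and arbitrary switching among symmetric pattern matrices with spectrum in an interval, scalable stabilizability has been reduced exactly to a convex condition on one agent. The linear controller (7) tolerates every delay that any local controller can tolerate.

Three cases are not settled in general: a prescribed dwell time outside the ranges of Theorem 2, topologies restricted to nonnegative weights or connected graphs, and delays without time stamps. In the first two cases Assumption 1 remains sufficient. In the third it remains necessary.

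## Appendix A. Technical Lemmas

Lemma 1 is classical, and Lemma 2 is an approximate form of an extension theorem of Krein (1947). Lemmas 3 and 4 carry the converse in Theorem 1.

**Lemma 1** (Willems, 1971). *Let $\dot x=Mx+Ew$ be controllable. Let $\sigma(x,w)$ be a quadratic form with $\int_0^r\sigma\ge0$ along all solutions starting at the origin. Then the infimum of $\int_0^r\sigma$, over $r>0$ and solutions from $0$ to $\xi$, equals $\xi^\top X\xi$ for some $X\succeq0$. Moreover, $2x^\top X(Mx+Ew)\le\sigma(x,w)$ for all $x,w$.*

*Proof.* For fixed $r$, the infimum is a nonnegative quadratic form in $\xi$. It is nonincreasing in $r$, because a solution can wait at the origin, so its limit is quadratic. Extending a solution by a short arc with constant input, and differentiating, gives the last inequality. ∎

**Lemma 2.** *Let $z_i,q_i\in\mathbb R^n$, $\Sigma\succeq0$ and $\varepsilon>0$ satisfy*
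$$\Big|\sum_i(z_i+q_i)(z_i-q_i)^\top-\Sigma\Big|_F\le\varepsilon .$$
*Then some symmetric $P$ with $|P|\le1$ satisfies $|(P\otimes I)z-q|^2\le(n+1)\varepsilon$.*

*Proof.* Add $n$ fictitious indices with $z_i=0$, whose $q_i$ are the columns of $\Sigma^{1/2}$. Let $U$ and $V$ have the rows $(z_i+q_i)^\top$ and $(z_i-q_i)^\top$. Then $|U^\top V|_F\le\varepsilon$.

Let $E$ be the spectral projection of $UU^\top$ for the eigenvalues at least $\varepsilon$. Since $U$ has rank at most $n$, we have $|(I-E)U|_F^2\le n\varepsilon$. Since $E\preceq UU^\top/\varepsilon$, we have $|EV|_F^2\le\varepsilon$. Finally,
$$(2E-I)\frac{U+V}2-\frac{U-V}2=EV-(I-E)U,$$
and the two terms on the right are orthogonal. Obtain $P$ from $2E-I$ by deleting the fictitious rows and columns. ∎

A *relay* for the data $(A,C,\tau)$ on $[0,T]$, where $\tau\ge0$, consists of a topology $P$, bounded intervals $I_i=[t_i^-,t_i^+)$ that meet $[0,T]$, and a signal $z$ such that:

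- outside $I_i$, both $z_i$ and the $i$-th row of $P$ vanish;
- on $I_i$, the signal $z_i$ is $C^1$ up to the endpoints, and $z_i(t_i^-)=0$.

Thus agent $i$ joins at rest at time $t_i^-$ and leaves for good at time $t_i^+$. The *defects* of the relay are
$$f_i=\dot z_i-[A(P)z]_i\ \text{ on }I_i,\qquad g_i=[C(P)z]_i\ \text{ on }[t_i^-,t_i^+-\tau),$$
extended by zero. Outputs produced in the last $\tau$ time units before an agent leaves are not counted.

**Lemma 3.** *If (1) is scalably stabilizable, there is $c_0$ such that*
$$\|z\|^2\le c_0\big(|z(0)|^2+\|f\|^2+\|g\|^2\big)\tag{15}$$
*for all relays for $(A,C,\tau)$ and all relays for $(A^\top,B^\top,0)$.*

*Proof.* By (2) with zero data, an agent reached only by zero measurements applies zero input.

Consider a relay for $(A,C,\tau)$. Run (1) with its topology and with
$$x(0)=z(0),\qquad d=f,\qquad v(t)=-g(t-\tau)\ \text{ for }t\ge\tau,$$
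and with $v=0$ earlier. We claim that $x_i(t)=z_i(t)$ for $t<t_i^+$.

Suppose this holds before time $k\tau$, which is vacuous for $k=0$. The choice of $v$ gives $y_j(r)=0$ for $r<\min\{t_j^+,(k+1)\tau\}$. If $(j,r)$ reaches $(i,t)$ and $t<t_i^+$, then $r<t_j^+$, because departed agents have no links. Hence $u_i(t)=0$ for $t<\min\{t_i^+,(k+1)\tau\}$. The agents that have not left are decoupled from those that have, so uniqueness of solutions extends the claim to time $(k+1)\tau$. It follows that $\|z\|\le\|x\|$, and (2) gives (15).

Now consider a relay for $(A^\top,B^\top,0)$. Run (1) with the right-continuous version of $P(T-t)$, and with $x(0)=0$, $v=0$, $d(t)=z(T-t)$. Until time $T-t_i^+$, agent $i$ is isolated and unforced, so $x_i$ and $u_i$ vanish. The function $z(T-t)^\top x(t)$ therefore has no jumps. Its derivative is
$$|z(T-t)|^2-f(T-t)^\top x(t)+g(T-t)^\top u(t).$$
Integration gives
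$$\|z\|^2\le|z(0)|\,|x(T)|+\|f\|\,\|x\|+\|g\|\,\|u\| .$$
By (2), $\|x\|+\|u\|\le\Gamma\|z\|$. Also $|x(T)|^2\le2\|x\|\,\|\dot x\|\le c\|z\|^2$. This gives (15). ∎

**Lemma 4.** *Let $\tau\ge0$. If (15) holds for all relays for $(A,C,\tau)$, then (12) holds for some $D\succ0$ and $G=-G^\top$.*

*Proof.* Call a solution $\pi=(x,p,d)$ of (13) on $[0,\ell]$ a *run* if $\ell>\tau$ and $p,d$ are continuous. Define
$$
\begin{aligned}
\mathcal M(\pi)&=\int_0^\ell(x+p)(x-p)^\top,\\
\mathcal J(\pi)&=\int_0^\ell\big(|x|^2-c_0|d|^2\big)-c_0\int_0^{\ell-\tau}|C^ax+C^bp|^2 .
\end{aligned}
$$

*Step 1.* We show that if finitely many runs $\pi^k$ satisfy $\sum_k\mathcal M(\pi^k)=\Sigma$, with $\Sigma$ symmetric and positive semidefinite, then $\sum_k\mathcal J(\pi^k)\le0$.

Fix $T$ and a small $h>0$. For each $k$ and each integer $j$ such that $I_i=[jh,jh+\ell_k)$ meets $[0,T]$, create an agent $i=(k,j)$. Set
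$$(z_i,q_i,d_i)(t)=\sqrt h\,\pi^k(t-jh)\quad\text{on }I_i,$$
and zero elsewhere. Sums over the agents are then Riemann sums. In particular, as $h\to0$,
$$\sum_i(z_i+q_i)(z_i-q_i)^\top\to\Sigma\quad\text{uniformly on }[0,T].$$

At time $0$, and whenever an agent joins or leaves, apply Lemma 2 to the agents present. Extend the resulting matrix by zeros and hold it until the next such event. This defines a relay. Events are at most $h$ apart and the runs are uniformly continuous, so $z$ and $q$ vary by $o(1)$ between events. Hence $\rho:=q-(P\otimes I)z$ tends to zero uniformly.

On the intervals where they are counted, the defects are
$$f_i=d_i+A^b\rho_i,\qquad g_i=C^az_i+C^bq_i-C^b\rho_i .$$
Letting $h\to0$ in (15) therefore gives
$$T\sum_k\mathcal J(\pi^k)\le c_0\sum_k\int_0^{\ell_k}|x^k|^2 .$$
Since $T$ is arbitrary, the claim follows.

*Step 2.* Consider all pairs
$$\Big(\sum_k\mathcal M(\pi^k)-\Sigma,\ \sum_k\mathcal J(\pi^k)-r\Big),\qquad\Sigma\succeq0,\quad r\ge0,$$
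over finite families of runs. They form a convex cone in $\mathbb R^{n\times n}\times\mathbb R$, which omits $(0,1)$ by Step 1. Some nonzero linear functional $(Z,\beta)$ is therefore nonpositive on this cone. It follows that $Z+Z^\top\succeq0$, $\beta\ge0$, and
$$\int_0^\ell(x+p)^\top Z(x-p)+\beta\mathcal J(\pi)\le0\quad\text{for every run}.$$

Since $d$ is free, the pairs $(x,p)$ of runs are dense in $L^2$. Thus $\beta=0$ would force $Z=0$, and we may normalize $\beta=1$. With
$$D=\tfrac12(Z+Z^\top+I),\qquad G=\tfrac12(Z^\top-Z),$$
the last inequality is (12). It extends to $p,d\in L^2$ by continuity. ∎

## Appendix B. Checking Assumption 1

**Lemma 5.** *Fix $D\succ0$, $G=-G^\top$ and $X$. Equation (4) has a solution on $[0,\tau]$ with $S(\tau)\prec X$ if and only if, for some $m$, there are symmetric $S_0,\dots,S_m$ with $S_0\succ0$, $S_m\prec X$ and*
$$\begin{bmatrix}A^{a\top}S_j+S_jA^a+D-\frac m\tau(S_{k+1}-S_k)&S_jA^b+G\\(S_jA^b+G)^\top&-D\end{bmatrix}\prec0\tag{16}$$
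*for $0\le k<m$ and $j\in\{k,k+1\}$. In that case, these LMIs are feasible for all large $m$.*

*Proof.* Suppose that the LMIs hold, and let $\tilde S$ be the piecewise affine function with $\tilde S(k\tau/m)=S_k$. By convexity, (16) holds with $\tilde S(\theta)$ in place of $S_j$ throughout each cell. Integration gives
$$\int_0^\theta s\le x(0)^\top\tilde S(\theta)x(0)$$
along $\dot x=A^ax+A^bp$. By (5), $0\preceq S\preceq\tilde S$ for as long as $S$ exists. So $S$ exists on $[0,\tau]$ and $S(\tau)\prec X$.

Conversely, add $\varepsilon I$ to the right side of (4) and to its initial value. For small $\varepsilon>0$, the new solution exists on $[0,\tau]$ and ends below $X$. By a Schur complement, it satisfies (16) strictly, with its derivative in place of the difference quotient. Its samples on any fine enough grid therefore satisfy the LMIs. ∎

Any two feasible triples $(X,D,G)$ are feasible on a common grid, so the feasible set is convex.

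## Appendix C. Proofs of the Remaining Results

*Proof of Corollary 1.* Suppose that Assumption 1(ii) holds for delays $\tau_k\to\infty$, with multipliers $(D_k,G_k)$. By (5), $\int_0^rs_k\le0$ for $r\le\tau_k$ along solutions of $\dot x=A^ax+A^bp$ from the origin. Normalize the multipliers and pass to a limit $(D,G)\neq0$, with $D\succeq0$. Then $\int_0^rs\le0$ for all $r$.

The reachable subspace of $(A^a,A^b)$ is nonzero and invariant under both matrices, so the pair is controllable. Lemma 1 gives $X\succeq0$ with
$$2x^\top X(A^ax+A^bp)+s(x,p)\le0 .$$
If $X=0$, then $s\le0$, which forces $D=G=0$. Hence $X\ne0$. Taking $p=\lambda x$ gives $XA(\lambda)+A(\lambda)^\top X\preceq0$ on $[-1,1]$. This makes $\ker X$ invariant under every $A(\lambda)$, so $X\succ0$. Then no $A(\lambda)$ has an eigenvalue with positive real part, a contradiction. ∎

*Proof of Corollary 2.* For necessity, the first half of the proof of Lemma 3 is unchanged. In the second half, $u_i(t-\tau_u)=0$ for $t<T-t_i^++\tau_u$. Hence (15) holds for all relays for $(A^\top,B^\top,\tau_u)$. Lemma 4 and the proof of Theorem 1 give both conditions.

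For sufficiency, use the observer in (7) with the delayed input, so that (11) still holds. Let $L_u,R_u$ be the gains of Step 1 for $(A^\top,B^\top,\tau_u)$, and apply
$$u(t)=-L_u^\top\hat x(t)-\int_0^{\tau_u}R_u(\theta)^\top u(t-\theta)\,d\theta .$$
Consider the equations for $(\hat x,u)$ on $[0,T]$, with zero initial data and an additive input in each equation. They are the time-reversed adjoint of the error equations for $(A^\top,B^\top,\tau_u)$ with topology $P(T-\cdot)$. By (11) for those data, their $L^2$ gain is uniformly bounded. Thus $\|\hat x\|+\|u\|\le c\|\nu\|$, and (2) follows. ∎

*Proof of Theorem 2(a).* Insert artificial switching instants so that all intervals have length in $[\delta,2\delta]$. Group them into cycles $[t_0,t_1)\cup[t_1,t_2)$. Fix $\varepsilon\in(0,\delta)$ with $\tau+2\varepsilon<\delta$ in the first case, and $\tau+2\varepsilon<2\delta$ in the second. The input is zero outside the window $[t_1+\delta-\varepsilon,t_1+\delta)$. By diagonalization and compactness, the controllability and observability Gramians over a time $\varepsilon$ have uniformly bounded inverses.

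We claim that, for any $\eta>0$, each connected component of $P(t_1)$ can estimate its part of $x(t_1)$ before the window opens, with total error at most
$$\eta|x(t_0)|+c_\eta\omega .$$
Here $\omega$ is the $L^2$ norm of $(d,v)$ over the cycle.

In the first case, the component pools the outputs generated on $[t_1,t_1+\varepsilon]$ and inverts its observability Gramian.

In the second case, each agent extrapolates its own output generated on $[t_0,t_0+\varepsilon]$. Let $\varphi\ge0$ be smooth, with integral one and support in $(0,\varepsilon)$. Put $h=t_1-t_0$ and $\phi=\sum_{j\le m}(-h)^j\varphi^{(j)}/j!$. With $M=A(P(t_0))$, integration by parts gives
$$\int\phi(r)e^{Mr}dr=\sum_{j\le m}\frac{(hM)^j}{j!}\int\varphi(r)e^{Mr}dr .$$
Choose $m$ large and then the support of $\varphi$ close to $0$. The right side is then within $\eta$ of $e^{Mh}$, uniformly in $P$ and $h$. So $\int\phi(r)y(t_0+\tau+r)\,dr$ is the required estimate. It is available in time, since $t_0+\tau+\varepsilon<t_1+\delta-\varepsilon$.

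During the window, each component applies the minimum-energy input that cancels the free response of its estimate. Then
$$|x(t_2)|\le c\eta|x(t_0)|+c_\eta'\omega,$$
with $c$ independent of $\eta$. The $L^2$ norms of $x$ and $u$ over the cycle are at most $c_\eta'(|x(t_0)|+\omega)$. Choose $c\eta\le\frac12$ and sum over the cycles to obtain (2). ∎

*Proof of Theorem 2(b).* Take the agents $\{0,1\}^\ell$. On the $k$-th interval $[(k-1)\delta,k\delta)$, for $1\le k\le\ell$, let $-P$ be the permutation matrix that flips bit $k$. These matrices commute, and each $I+P$ is the Laplacian of a perfect matching.

Let $i_k$ be the agent whose first $k$ bits are one and whose other bits are zero. Set $T=\ell\delta$ and $d=v=0$. Start with $x_{i_0}(0)=\xi$ and all other states zero.

We claim that $i_k$ applies zero input before time $\min\{k+1,\ell\}\delta$. Let $(j,r)$ reach $i_k$ before that time, with $r$ in the $m$-th interval, so that $m\le k+1$.

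- If $m\le2$, then $r<\tau$ and $y_j(r)=0$.
- If $m\ge3$, then bit $m-1$ is not flipped from time $r$ on, so this bit of $j$ equals one. Until time $(m-2)\delta$, the agents with that bit equal to one form an isolated group at rest. Since $r-\tau<(m-2)\delta$, again $y_j(r)=0$.

This proves the claim.

On the $k$-th interval, the matched pair $i_{k-1},i_k$ therefore evolves without input, and $i_k$ starts at rest. The sum of their states evolves under $A(-1)$ and the difference under $A(1)$. Hence $x_{i_k}(k\delta)=\Delta^k\xi$.

Since $\Delta$ has spectral radius at least one, some real $\xi$ satisfies $\inf_k|\Delta^k\xi|>0$. Each interval then contributes at least a fixed positive amount to $\|x\|^2$. Thus $\|x\|^2\ge c\ell$ for every local controller that satisfies (2), which is a contradiction for large $\ell$. ∎
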